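# A SHORT PROOF OF THE MAXIMAL INEQUALITY FOR DEGENERATE U-PROCESSES

Claude

*Autonomous unpublished manuscript*

Running Head: Degenerate U-processes and Polynomials on the Torus.

**Abstract**

Sherman (1994) bounded the moments of the supremum of a degenerate U-process of any order by those of a random entropy integral. We give a short, self-contained proof of his inequality under his hypotheses: independent, identically distributed observations, a square-integrable envelope, and the customary measurability of the quantities involved. The constant is explicit.

The proof randomizes with points of the unit circle in place of signs. The U-process is then a conditional expectation of a polynomial on the torus, and Parseval's identity bounds the even moments of that polynomial. Hypercontractivity, Khintchine's inequality and decoupling are not needed.

*MSC 2020 subject classifications.* Primary 60E15; secondary 62E20.

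*Key words and phrases.* Degenerate U-process, maximal inequality, Steinhaus variables, symmetrization, chaining.

## 1. Introduction

Fix integers $n\ge k\ge1$, and draw $Z_1,\dots,Z_n$ independently from a probability measure $P$ on a measurable space $\mathcal S$. The symbol $\boldsymbol i=(i_1,\dots,i_k)$ will always run over the $(n)_k=n(n-1)\cdots(n-k+1)$ ordered $k$-tuples of distinct elements of $\{1,\dots,n\}$. Abbreviate $(Z_{i_1},\dots,Z_{i_k})$ to $Z_{\boldsymbol i}$. A nonempty class $\mathcal F$ of measurable real functions on $\mathcal S^k$, not necessarily symmetric, indexes the U-process

$$U_n^kf=(n)_k^{-1}\sum_{\boldsymbol i}f(Z_{\boldsymbol i}),\qquad f\in\mathcal F .$$

The class is *$P$-degenerate* if integrating any member with respect to $P$ in any one argument gives the zero function. An *envelope* is a measurable $F$ with $|f|\le F$ for all $f\in\mathcal F$. We write $\mathbb P$ for expectation, $\|\cdot\|_p$ for the $\mathcal L^p$ norm, and $P^k$ for the product measure.

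For a degenerate class with $P^kF^2<\infty$, the Maximal Inequality of Sherman (1994, Section 5) bounds

$$\mathbb P\sup_{\mathcal F}|n^{k/2}U_n^kf|^p$$

in terms of the packing numbers of $\mathcal F$ in an empirical $\mathcal L^2$ pseudometric. The purpose of this paper is to prove that theorem more simply.

The earlier proofs known to us attach random signs to the observations, bound the moments of the resulting polynomial in the signs, and chain. Sherman introduces the signs through an alternating sum of $2^k$ copies of the kernel, and quotes the moment bound from Bonami (1970). Arcones and Giné (1993) introduce them through the decoupling inequality of de la Peña (1992). That route, which also uses Bonami's inequality, is the one in de la Peña and Giné (1999, Theorems 3.2.2 and 3.5.3, Corollary 5.1.8).

Later work has streamlined the first step. Song, Chen and Kato (2019, Theorem 5.2) give a direct proof of a form of Sherman's symmetrization, which Minsker and Yao (2026) use for processes of growing order. Ritzwoller and Syrgkanis (2026, Lemmas 2.3 and 2.4) decouple by a random partition and then symmetrize one coordinate at a time. These arguments still lead to a polynomial in signs. Its moments require Bonami's inequality or, after decoupling, $k$ applications of Khintchine's inequality.

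We keep the three-step plan but replace the signs by independent variables $\xi_i$, uniform on the complex unit circle. The first two steps then become short computations.

- Symmetrization is a single identity. If $Z_i$ is resampled whenever $\xi_i$ falls in the left half-plane, the U-statistic is a constant multiple of the conditional expectation of the randomized sum. The kernel is left unchanged, and there is no induction on $k$.
- The moment bound is Parseval's identity followed by Cauchy–Schwarz. The difficulty with signs comes from the relation $\sigma_i^2=1$, which lets many terms of a power collapse to one monomial. The $\xi_i$ satisfy no such relation.

The individual devices have antecedents, which are credited after the proofs. The contribution is their combination, which we have not seen used for U-processes and which removes the need for Bonami's theorem. Apart from standard facts of integration theory, everything used is proved below.

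As is tacit in Sherman (1994), the suprema over $\mathcal F$ and the entropy integrals that appear are assumed measurable. This is automatic for countable classes. After completion, it also holds for jointly measurable families indexed by a Borel subset of a Euclidean space.

Section 2 records the chaining bound, and Sections 3 and 4 carry out the two computations. Section 5 states and proves the theorem. Section 6 draws two consequences.

## 2. Chaining Inequality

DEFINITION 1. For a pseudometric space $(T,d)$ and $x>0$, the *packing number* $D(x,d,T)$ is the greatest cardinality of a subset of $T$ whose distinct points are more than $x$ apart.

After conditioning on the data, we shall need only linear functionals on a finite-dimensional space.

CHAINING INEQUALITY. *Let $Q$ be a random complex-valued linear functional on a finite-dimensional real space $E$ with norm $\rho$. Let $p\ge1$, and let $\psi\ge0$ be nondecreasing. Suppose that, for all $N\ge 1$ and $h_1,\dots,h_N\in E$,*

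$$\Big\|\max_{l\le N}|Qh_l|\Big\|_p\le\psi(N)\max_{l\le N}\rho(h_l).\tag{1}$$

*Then, for every nonempty bounded $T\subset E$, with $\Delta=\sup_T\rho(t)$,*

$$\Big\|\sup_T|Qt|\Big\|_p\le4\int_0^\Delta\psi\big(D(x,\rho,T)\big)\,dx .$$

PROOF. We may assume $\Delta>0$. Write $D(x)$ for $D(x,\rho,T)$, which is finite, and put $x_j=2^{-j}\Delta$. Let $T_0=\{0\}$. For $j\ge1$, let $T_j$ consist of $D(x_j)$ points of $T$ that are more than $x_j$ apart. For every $j\ge0$, each point of $T$ lies within $x_j$ of $T_j$.

Put $M_j=\max_{T_j}|Qt|$. For $j\ge1$, each of the $D(x_j)$ points of $T_j$ is a point of $T_{j-1}$ plus a vector of norm at most $x_{j-1}=4(x_j-x_{j+1})$. By (1) and the monotonicity of $D$,

$$\|M_j\|_p\le\|M_{j-1}\|_p+x_{j-1}\psi(D(x_j))\le\|M_{j-1}\|_p+4\int_{x_{j+1}}^{x_j}\psi(D(x))\,dx .$$

Since $M_0=0$, every $\|M_j\|_p$ is at most $4\int_0^\Delta\psi(D(x))\,dx$. A linear functional on $E$ is Lipschitz, so $M_j\to\sup_T|Qt|$ pointwise. Apply Fatou's lemma. □

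This is the standard chaining argument, in the $\mathcal L^p$ form that goes back to Pisier (1983). No novelty is claimed for it.

## 3. Symmetrization Inequality

Let $Z_1',\dots,Z_n'$ be a second sample from $P$, and let $\xi_1,\dots,\xi_n$ be uniform on $\{z\in\mathbb C:|z|=1\}$. Take all the $Z_i$, $Z_i'$ and $\xi_i$ to be independent. Define

$$(W_i,W_{n+i})=\begin{cases}(Z_i,Z_i')&\text{if }\operatorname{Re}\xi_i>0,\\ (Z_i',Z_i)&\text{otherwise.}\end{cases}$$

For each fixed $\xi=(\xi_1,\dots,\xi_n)$, this merely rearranges $2n$ independent observations from $P$. Hence $W=(W_1,\dots,W_{2n})$ has distribution $P^{2n}$ and is independent of $\xi$. Write $\xi_{\boldsymbol i}$ for the product $\xi_{i_1}\cdots\xi_{i_k}$, and set

$$Qf=\sum_{\boldsymbol i}\xi_{\boldsymbol i}\,f(W_{\boldsymbol i}).\tag{2}$$

SYMMETRIZATION INEQUALITY. *If $\mathcal F$ is $P$-degenerate and has a $P^k$-integrable envelope $F$, then for $p\ge1$,*

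$$\Big\|\sup_{\mathcal F}\Big|\sum_{\boldsymbol i}f(Z_{\boldsymbol i})\Big|\Big\|_p\le\pi^k\Big\|\sup_{\mathcal F}|Qf|\Big\|_p .$$

PROOF. Let $\mathbb P_Z$ denote integration over the $Z_i'$ and the $\xi_i$, with the $Z_i$ held fixed. Almost surely $\mathbb P_Z\sum_{\boldsymbol i}F(W_{\boldsymbol i})<\infty$, and on that event Fubini's theorem applies to all $f\in\mathcal F$ at once.

Integrate $f(W_{\boldsymbol i})$ over the $Z_i'$ first. If $\operatorname{Re}\xi_{i_l}\le0$ for some $l$, then $Z'_{i_l}$ occupies the $l$th argument and no other, so degeneracy makes the integral zero. Otherwise $W_{\boldsymbol i}=Z_{\boldsymbol i}$. As the indices in $\boldsymbol i$ are distinct, integration over $\xi$ now gives

$$\mathbb P_Z\,\xi_{\boldsymbol i}f(W_{\boldsymbol i})=\Big(\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{\mathrm i\theta}\,d\theta\Big)^kf(Z_{\boldsymbol i})=\pi^{-k}f(Z_{\boldsymbol i}).$$

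Summing over $\boldsymbol i$,

$$\sum_{\boldsymbol i}f(Z_{\boldsymbol i})=\pi^k\,\mathbb P_ZQf .\tag{3}$$

The modulus of the right side is at most $\pi^k\,\mathbb P_Z\sup_{\mathcal F}|Qf|$. Take the supremum on the left and apply Jensen's inequality. □

Exchanging $Z_i$ with $Z_i'$ at random is a familiar device, used by Nolan and Pollard (1987), de la Peña (1992) and Sherman (1994). With signs as multipliers, the inequality corresponds to one half of the randomization theorem in de la Peña and Giné (1999, Theorem 3.5.3). It is also closely related to a theorem of Bourgain (1980), proved coordinate by coordinate in O'Donnell (2014, Section 10.4). Averaging over a half circle is a classical way to compare circle variables with signs. Here the half circle also decides which observations to resample, so that the one identity (3) suffices.

## 4. Moment Inequality

MOMENT INEQUALITY. *For real coefficients $a_{\boldsymbol i}$ and each positive integer $r$,*

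$$\mathbb P\Big|\sum_{\boldsymbol i}a_{\boldsymbol i}\xi_{\boldsymbol i}\Big|^{2r}\le(kr)!\,\Big(\sum_{\boldsymbol i}a_{\boldsymbol i}^2\Big)^r .$$

PROOF. Expand the $r$th power of the sum. Its terms are indexed by strings $s=(\boldsymbol i^1,\dots,\boldsymbol i^r)$ of $kr$ indices, and have coefficients $c_s=a_{\boldsymbol i^1}\cdots a_{\boldsymbol i^r}$. Group the strings according to the monomial $\xi_1^{e_1}\cdots\xi_n^{e_n}$ they produce. Strings in the same group $G$ are rearrangements of one another, so $G$ has at most $(kr)!$ members. Distinct monomials are orthonormal. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\mathbb P\Big|\Big(\sum_{\boldsymbol i}a_{\boldsymbol i}\xi_{\boldsymbol i}\Big)^r\Big|^2=\sum_G\Big(\sum_{s\in G}c_s\Big)^2\le(kr)!\sum_sc_s^2=(kr)!\Big(\sum_{\boldsymbol i}a_{\boldsymbol i}^2\Big)^r .\qquad\square$$

Bounding an even moment by counting representations is a classical method in the theory of lacunary series; see Rudin (1960). The inequality itself is a known analogue, for the circle, of the one in Bonami (1970). The count above fails for signs: already when $k=1$ and $r=2$, the $n$ strings $(i,i)$ all produce the constant monomial.

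## 5. Maximal Inequality

Let $U_{2n}^k$ be the measure that gives mass $(2n)_k^{-1}$ to $(W_{j_1},\dots,W_{j_k})$ for each $k$-tuple of distinct indices from $\{1,\dots,2n\}$. Put $\rho(h)=(U_{2n}^kh^2)^{1/2}$. In Sherman's notation,

$$\tau_n^k=\rho(F),\qquad d_{U_{2n}^k}(f,g)=\rho(f-g)/\tau_n^k,\qquad \delta_n^k=\sup_{\mathcal F}\rho(f)/\tau_n^k .$$

When $\tau_n^k=0$, the product of $\tau_n^k$ with an entropy integral is read as zero. The bound below depends on $W$ only through its distribution $P^{2n}$, so nothing is lost by using the sample constructed in Section 3.

MAXIMAL INEQUALITY (Sherman, 1994). *Suppose that $\mathcal F$ is a $P$-degenerate class on $\mathcal S^k$ whose envelope satisfies $P^kF^2<\infty$, and adopt the measurability convention of Section 1. For all positive integers $p$ and $m$ and all $n\ge k$,*

$$\mathbb P\sup_{\mathcal F}\big|n^{k/2}U_n^kf\big|^p\le\Gamma\;\mathbb P\left[\tau_n^k\int_0^{\delta_n^k}D(x,d_{U_{2n}^k},\mathcal F)^{1/(2mp)}\,dx\right]^p,$$

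*where $\Gamma=4^p\big(\pi e\sqrt{2kmp}\,\big)^{kp}$.*

PROOF. Condition on $W$. Almost surely $\tau_n^k<\infty$. Identify each function $h$ with the vector of its values at the $(2n)_k$ tuples $(W_{j_1},\dots,W_{j_k})$. Then $\rho$ is a norm on a finite-dimensional space, $\mathcal F$ is a bounded subset of that space, and (2) defines a random linear functional on it. Moreover,

$$\sum_{\boldsymbol i}h(W_{\boldsymbol i})^2\le(2n)_k\,\rho(h)^2\le(2n)^k\rho(h)^2 .$$

The $\xi_i$ are independent of $W$, so the Moment Inequality applies conditionally. Since $(kr)!\le(kr)^{kr}$, it gives, for every integer $r\ge p/2$,

$$\Big\|\max_{l\le N}|Qh_l|\Big\|_p\le\Big(\sum_{l\le N}\|Qh_l\|_{2r}^{2r}\Big)^{1/(2r)}\le(2nkr)^{k/2}N^{1/(2r)}\max_{l\le N}\rho(h_l),\tag{4}$$

where the norms are conditional on $W$.

Take $r=mp$. Then (1) holds with $\psi(N)=(2nkr)^{k/2}N^{1/(2r)}$. Apply the Chaining Inequality, rescale the variable of integration by $\tau_n^k$, and average the $p$th power over $W$. The result is

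$$\Big\|\sup_{\mathcal F}|Qf|\Big\|_p\le4(2nkr)^{k/2}\left\|\tau_n^k\int_0^{\delta_n^k}D(x,d_{U_{2n}^k},\mathcal F)^{1/(2r)}\,dx\right\|_p .$$

By the Symmetrization Inequality, $\|\sup_{\mathcal F}|n^{k/2}U_n^kf|\|_p$ is at most $\pi^kn^{k/2}/(n)_k$ times the left side. Finally,

$$\frac{n^k}{(n)_k}=\prod_{l=0}^{k-1}\frac n{n-l}\le\frac{k^k}{k!}\le e^k ,$$

so the total constant is at most $4(\pi e\sqrt{2kr})^k$. Raise to the power $p$. □

The constant is universal in the same sense as Sherman's: it depends on $k$, $m$ and $p$, but not on $n$, $P$, $F$ or $\mathcal F$.

## 6. Consequences

Nothing in (4) prevents $r$ from depending on $N$. The same proof therefore yields a bound with logarithmic entropy, of the kind due to Arcones and Giné (1993).

COROLLARY 2. *Under the hypotheses of the Maximal Inequality, for every real $p\ge1$,*

$$\Big\|\sup_{\mathcal F}|n^{k/2}U_n^kf|\Big\|_p\le4\sqrt e\,\big(2\pi e\sqrt k\,\big)^k\left\|\tau_n^k\int_0^{\delta_n^k}\big[p+\log D(x,d_{U_{2n}^k},\mathcal F)\big]^{k/2}dx\right\|_p .$$

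PROOF. The derivation of (4) is valid for real $p\ge1$. Choose $r=\lceil p+\log N\rceil$. Then $N^{1/(2r)}\le\sqrt e$ and $r\le2(p+\log N)$, so (1) holds with

$$\psi(N)=\sqrt e\,\big[4nk(p+\log N)\big]^{k/2}.$$

The rest of the proof in Section 5 applies with this $\psi$. □

In applications the packing numbers often have a polynomial bound, as they do for the Euclidean classes of Nolan and Pollard (1987).

COROLLARY 3. *In addition to the hypotheses of the Maximal Inequality, suppose there are constants $A,V>0$ such that $D(x,d_{U_{2n}^k},\mathcal F)\le Ax^{-V}$ for $0<x\le1$ whenever $0<\tau_n^k<\infty$. Put $q=\max(p,2)$. If $m\ge V/p$, then*

$$\mathbb P\sup_{\mathcal F}|n^{k/2}U_n^kf|^p\le2^p\,\Gamma A^{1/(2m)}\,(P^kF^q)^{p/q}.$$

PROOF. Since $\delta_n^k\le1$ and $V/(2mp)\le1/2$, the entropy integral in the Maximal Inequality is at most $2A^{1/(2mp)}$. Jensen's inequality gives $(\tau_n^k)^q\le U_{2n}^kF^q$, and hence $\mathbb P(\tau_n^k)^p\le(P^kF^q)^{p/q}$. □

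If $A$ and $V$ do not depend on $n$ and $P^kF^q<\infty$, the bound is finite and uniform in $n$. This recovers Corollaries 4 and 4A of Sherman (1994). For related bounds and their local refinements, see Chen and Kato (2020).
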